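# One Logarithm Is Not Enough: Lower Bounds for Robust Hitting Cut and Steiner Multicut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golovin, Goyal and Ravi [8] introduced robust hitting cut, in which each of $k$ scenarios asks that some terminal from a given set be separated from a root. On trees the problem reduces to set cover over a fixed list of cuts, and its approximability is $\Theta(\log k)$. On general $n$-vertex graphs the best published ratio is $O(\log n\log k)$. We ask whether the general problem is also set cover in disguise, and show in three ways that it is not.

First, there are graphs in which every list of quasi-polynomially many cuts, chosen before the scenarios are known, loses a factor $\Omega(\log n/\log\log n)$. This nearly matches the $O(\log n)$ bound given by Räcke's trees. The lower bound extends to congestion approximators with quasi-polynomially many rows.

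Second, an $O(\log(n+k))$-approximation for robust hitting cut, or for Steiner multicut, would give a constant-factor approximation for Min-UnCut. By a recent preprint on Min-UnCut [19], this would imply P = NP.

Third, the standard linear relaxation of Steiner multicut has integrality gap $\Omega(\log n\log k)$ on a family of instances whose groups all share a vertex. This matches the known upper bound.

## 1 Introduction

In a two-stage demand-robust problem, part of a solution is bought before the demands are known. The rest is bought afterwards at inflated prices, and we minimize the total cost in the worst scenario. The model is due to Dhamdhere *et al.* [5]. For robust min-cut, where each scenario is one terminal to be cut from a root, Golovin, Goyal and Ravi [8] gave a $(1+\sqrt2)$-approximation, later improved to 2 [7]. Their analysis rests on a laminar family of minimum cuts, one for each terminal.

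The same paper proposed a hitting version. We are given an undirected graph $G=(V,E)$ with nonnegative edge costs $c$ and a root $r$. Scenario $i$ consists of a set $T_i\subseteq V\setminus\{r\}$ and an inflation factor $\sigma_i$. In *robust hitting cut* we choose edge sets $E_0,E_1,\dots,E_k$ such that $E_0\cup E_i$ separates some vertex of $T_i$ from $r$. The cost is $c(E_0)+\max_i\sigma_i c(E_i)$.

Its one-stage counterpart is a case of *Steiner multicut*, which asks for a cheapest edge set whose removal splits each of $k$ groups of vertices. An instance is *restricted* if its groups have the form $T_i\cup\{r\}$. For $S\subseteq V\setminus\{r\}$, write $\mathrm{cut}(S)$ for the cost of the edges leaving $S$. The restricted problem is then to minimize $\mathrm{cut}(S)$ over the sets $S$ that meet every $T_i$. By [8, Theorem 4.1], a $\rho$-approximation for robust hitting cut gives a $\rho$-approximation for restricted Steiner multicut, and the converse holds with ratio $\rho+2$.

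Klein *et al.* [13] gave the first polylogarithmic approximation for Steiner multicut. The best published ratio for general graphs is $O(\log n\log k)$, obtained by rounding a spanning tree relaxation [17, 9]. Set cover gives $\Omega(\log k)$ hardness, already on stars. Mallek and Simonov [16] obtain a single logarithm for some sparse graph classes, and describe the general case as a longstanding goal.

On a tree, the restricted problem is a set cover problem whose sets are the rooted subtrees. For single terminals, the laminar family of [8] plays a similar role in any graph. This suggests a question: *does every graph have a short list of cuts that approximately serves all sets of terminals?* If such a list could be computed, robust hitting cut would have the same approximability as set cover, up to a constant factor.

### 1.1 Our Contributions

Say that a list $\mathcal F$ of subsets of $V\setminus\{r\}$ has *quality* $\beta$ if every $S\subseteq V\setminus\{r\}$ can be covered by members of $\mathcal F$ whose cut values sum to at most $\beta\cdot\mathrm{cut}(S)$. Greedy set cover over such a list is an $O(\beta\log k)$-approximation for restricted Steiner multicut.

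Räcke's decomposition trees [21] give a polynomial list of quality $O(\log n)$: for each edge of each tree, take the side that avoids $r$. We show that this is nearly optimal, however the list is chosen.

**Theorem 1.1.** *For every fixed integer $B\ge1$ there are infinitely many $n$, and $n$-vertex rooted graphs with edge costs, in which every list of at most $\exp((\ln n)^B)$ sets has quality $\Omega(\log n/\log\log n)$. The implied constant depends on $B$.*

Logarithmic lower bounds for decomposition trees follow from routing lower bounds on the grid [4, 15]. Those bounds use the tree structure and general demands. Theorem 1.1 assumes no structure on the list, and the covering sets may extend beyond $S$. In Section 4 we extend it to congestion approximators.

An algorithm is free to choose its cuts after seeing the scenarios, so we turn next to computational hardness. *Min-UnCut* asks for a bipartition of a graph that leaves as few edges uncut as possible. Let $N=n+k$.

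**Theorem 1.2.** *Suppose restricted Steiner multicut has a deterministic polynomial time $C(\ln N)^{1+\delta}$-approximation, for constants $C\ge1$ and $0\le\delta\le1$.*

1. *If $\delta=0$, then Min-UnCut has a polynomial time $O(C)$-approximation.*
2. *If $\delta>0$, then Min-UnCut on $h$-vertex graphs has an $O((\log h\log\log h)^\delta)$-approximation running in time $h^{O(\log\log h)}$.*

A recent preprint [19] proves that approximating Min-UnCut within any constant factor is NP-hard. We use this as a black box, and only in the following corollary. The same hardness was known earlier under the Unique Games Conjecture [12].

**Corollary 1.1.** *Given the result of [19], or the Unique Games Conjecture, neither robust hitting cut nor Steiner multicut has a polynomial time $O(\log N)$-approximation unless P = NP. For Steiner multicut this holds even on restricted instances.*

To our knowledge, this is the first super-logarithmic hardness for either problem. The hardness of ordinary multicut does not carry over directly, because a restricted instance with groups of size two is just a minimum cut problem. Part 2 of the theorem shows that a ratio of $\log^{3/2-\varepsilon}N$ would improve, in quasi-polynomial time, on the $O(\sqrt{\log h})$-approximation for Min-UnCut [1].

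Finally, the relaxation behind the known algorithms loses both logarithms in full.

**Theorem 1.3.** *For infinitely many $n$ there are restricted instances with unit costs and $k\le 2n^2$ groups on which the spanning tree relaxation has integrality gap $\Omega(\log^2n)$, and hence $\Omega(\log n\log k)$.*

All three constructions are product graphs in which every vertex is also joined to the root. The root edges make large sets expensive, and the product structure makes most small sets expensive per vertex. We will twice use the edge-isoperimetric inequality [10]: at least

$$|A|\,(t-\log_2|A|) \tag{1.1}$$

edges of the hypercube leave a nonempty set $A\subseteq\{0,1\}^t$.

## 2 Lists of Cuts

Consider the points of $[q]^D$, with two points adjacent when they differ in one coordinate. Forbid a few random symbols in each coordinate, and let $S$ be the set of points that avoid them. This set has a small boundary. But when $q$ is large it has far too many possible values for a short list to anticipate. A listed set can be dense in $S$ only by nearly fixing many coordinates, and that makes its own boundary large.

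The random product set is modeled on the resilient functions of Ajtai and Linial [2]. Our classification of coordinates by conditional probability is borrowed from the analysis of weak random sources [18]. To avoid losing a second factor of $\log\log n$, we arrange the coordinates in blocks of geometrically decreasing size.

**Construction for Theorem 1.1**

Let $m$ be large, $\alpha=2^m$ and $q=\alpha^{4B+42}$.

1. For $u=1,\dots,m$, block $u$ has $8\alpha/2^u$ coordinates. Each coordinate $i$ of this block has weight $a_i=2^{-u}$ and probability $\rho_i=2^{u-m-1}$. Let $D=8(\alpha-1)$ be the total number of coordinates.
2. The vertices are $r$ and the points of $[q]^D$. Two points that differ only in coordinate $i$ are joined by an edge of cost $a_i/q$. Every point is joined to $r$ by an edge of cost 1.
3. Form $A_i\subseteq[q]$ by omitting each symbol with probability $\rho_i$, with all choices independent. Let $S=A_1\times\dots\times A_D$.

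Each $\rho_i$ is at most $1/2$, and the $\rho_i$ in any one block sum to 4. Since $1-\rho\ge4^{-\rho}$ on $[0,1/2]$, we have

$$\sum_i a_i<3\alpha,\qquad \sum_i a_i\rho_i<4,\qquad \prod_i(1-\rho_i)^{-1}\le4^{4m}=\alpha^8. \tag{2.1}$$

**Lemma 2.1.** *With probability at least $1/3$, the set $S$ is nonempty and $\mathrm{cut}(S)\le9|S|$.*

*Proof.* We have $\mathrm{cut}(S)=|S|\bigl(1+\sum_i a_i(q-|A_i|)/q\bigr)$. By (2.1) the sum has mean less than 4, so it is at most 8 with probability at least $1/2$. The probability that $S$ is empty is at most $D2^{-q}$. □

**Heavy Coordinates.** Fix a nonempty set $F\subseteq[q]^D$, independently of $S$. For $x\in F$ and a coordinate $i$, consider the points of $F$ that agree with $x$ in coordinates $1,\dots,i-1$. Call $i$ *heavy* for $x$ if more than a $1/\sqrt q$ fraction of these points also agree with $x$ in coordinate $i$. Otherwise call it *light*. Define

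$$w(x)=1+\sum_{i\text{ heavy for }x}a_i,\qquad g(x)=\prod_{i\text{ light for }x}(1-\rho_i)^{-1}.$$

Roughly, $w(x)$ is the share of $\mathrm{cut}(F)$ that is due to $x$. The factor $g(x)$ measures how much the light coordinates should dilute $S$ inside $F$.

**Lemma 2.2.** *We have $\sum_{x\in F}w(x)\le2\,\mathrm{cut}(F)$. Moreover, $w(x)g(x)\ge\alpha$ for every $x\in F$.*

*Proof.* Consider a line in direction $i$ that contains $\ell$ points of $F$. It contributes $a_i\ell(q-\ell)/q$ to $\mathrm{cut}(F)$. Its points agree in the first $i-1$ coordinates and have distinct symbols in coordinate $i$. Hence $i$ is heavy for at most

$$\min\{\ell,\sqrt q\}\le\frac{2\ell(q-\ell)}q+\frac{2\ell}{\sqrt q}$$

of them. The first term on the right suffices when $\ell\le q/2$, and the second suffices otherwise.

Multiply by $a_i$ and sum over all lines and directions. The root edges contribute exactly $|F|$ to $\mathrm{cut}(F)$, so

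$$\sum_{x\in F}w(x)\le|F|+2\bigl(\mathrm{cut}(F)-|F|\bigr)+\frac{6\alpha|F|}{\sqrt q}\le2\,\mathrm{cut}(F).$$

For the second claim, a block in which at least half the coordinates are light contributes a factor of at least $e^2>4$ to $g(x)$. If every block is of this kind, then $g(x)\ge4^m\ge\alpha$. Otherwise let $u$ be the first block that is not. Then $g(x)\ge4^{u-1}$. The heavy coordinates of block $u$ give $w(x)\ge\frac12\cdot8\alpha/4^u=\alpha/4^{u-1}$. □

**Lemma 2.3.** *For each fixed $F$,*

$$\Pr\Bigl[\,|F\cap S|>\frac{3\,\mathrm{cut}(F)}{\alpha}\Bigr]\le D\exp\Bigl(-\frac{\sqrt q}{2^{11}\alpha^{20}}\Bigr).$$

*Proof.* Reveal $A_1,\dots,A_D$ in order, and put

$$Y_i(x)=\prod_{\substack{j\le i\\ j\text{ light for }x}}\frac{\mathbf 1[x_j\in A_j]}{1-\rho_j},\qquad Z_i=\sum_{x\in F}w(x)Y_i(x).$$

By (2.1), every term $w(x)Y_i(x)$ is at most $4\alpha^9$. Condition on $A_1,\dots,A_{i-1}$. Then $Z_i-Z_{i-1}=\sum_{s\in[q]}z_s\xi_s$, where

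$$\xi_s=\frac{\mathbf 1[s\in A_i]}{1-\rho_i}-1,\qquad z_s=\sum_{\substack{x\in F:\ x_i=s\\ i\text{ light for }x}}w(x)Y_{i-1}(x).$$

The $\xi_s$ are independent, have mean zero, and lie in $[-1,1]$.

Group the points of $F$ by their first $i-1$ coordinates. By the definition of a light coordinate, at most a $1/\sqrt q$ fraction of each class appears in the sum defining $z_s$. Thus $0\le z_s\le4\alpha^9|F|/\sqrt q$. Also $\sum_s z_s\le4\alpha^9|F|$, and so

$$\sum_s z_s^2\le16\alpha^{18}|F|^2/\sqrt q.$$

Hoeffding's inequality [11] and $D<8\alpha$ now give

$$\Pr\Bigl[Z_i-Z_{i-1}>\frac{|F|}D\Bigr]\le\exp\Bigl(-\frac{\sqrt q}{2^{11}\alpha^{20}}\Bigr).$$

If none of these $D$ events occurs, then $Z_D\le Z_0+|F|\le3\,\mathrm{cut}(F)$ by Lemma 2.2. Each $x\in F\cap S$ contributes $w(x)g(x)\ge\alpha$ to $Z_D$, which proves the lemma. □

**Proof of Theorem 1.1.** The graph has $n=q^D+1$ vertices. Hence $\alpha\le\ln n=O(B\alpha\log\alpha)$, which gives $\alpha=\Omega(\log n/\log\log n)$. For large $m$ we also have $\ln n\le\alpha^2$, so the list $\mathcal F$ has at most $\exp(\alpha^{2B})$ members.

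Since $\sqrt q=\alpha^{2B+21}$, the failure probabilities in Lemma 2.3 sum to $o(1)$ over the list. By Lemma 2.1 there is therefore a nonempty set $S$ with

$$\mathrm{cut}(S)\le9|S|\qquad\text{and}\qquad|F\cap S|\le\frac{3\,\mathrm{cut}(F)}\alpha\quad\text{for all }F\in\mathcal F. \tag{2.4}$$

Any cover of $S$ by members of $\mathcal F$ has total cut value at least $\alpha|S|/3\ge(\alpha/27)\,\mathrm{cut}(S)$. □

## 3 Hardness of Approximation

Our reduction starts from a set cover instance and replaces each set by a gadget built from a Min-UnCut instance. To use a set cheaply, an algorithm must find a good bipartition inside its gadget. The two sources of hardness then multiply.

We need the hardness of set cover in the following form.

**Lemma 3.1.** *[22, 6] There are a constant $0<c_0\le1$ and a polynomial time algorithm that maps a Boolean formula $\varphi$ to an integer $\kappa\ge1$ and a set cover instance. The instance has $M\ge|\varphi|$ sets and elements in total. If $\varphi$ is satisfiable, there is a cover with at most $\kappa$ sets. Otherwise every cover has more than $\Gamma\kappa$ sets, where $\Gamma=c_0\ln M$.*

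Let $H$ be the Min-UnCut instance, with vertex set $U$ and $h=|U|$. We may assume that $H$ is not bipartite. We try all values of its optimum $\lambda\ge1$, abandon any run that violates the bounds below, and return the best bipartition found. It suffices to analyze the run with the correct $\lambda$.

A *partial bipartition* is a map $f$ from a set $\mathrm{dom}(f)\subseteq U$ to $\{0,1\}$. An edge is *bad* for $f$ if it has an end in $\mathrm{dom}(f)$ but its two ends do not receive opposite values. This includes edges with only one end in $\mathrm{dom}(f)$. Let $\mathrm{bad}(f)$ be the number of bad edges. Comparing $\mathrm{bad}(f)$ with the weight of $\mathrm{dom}(f)$ is a variant of Trevisan's bipartiteness ratio [24].

**Construction for Theorem 1.2**

The input is $H$, $\lambda$, an integer $t$, a probability distribution $\pi$ on $U$, and a set cover instance.

1. Let $H'$ be the double cover of $H$. Its vertices are the pairs $(u,s)\in U\times\{0,1\}$. Each edge $uv$ of $H$ gives the two edges $(u,s)(v,1-s)$.
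2. The *gadget* is the $t$-fold Cartesian power of $H'$. Write its vertices as $(\mathbf u,\mathbf s)\in U^t\times\{0,1\}^t$. Fixing all coordinates except the $i$th gives a *line*, which is a copy of $H'$. The *weight* of this line is $\prod_{j\ne i}\pi(u_j)$, and each of its edges has that cost.
3. Join each $(\mathbf u,\mathbf s)$ to $r$ by an edge of cost $\lambda t\prod_j\pi(u_j)$.
4. Take one gadget for each set of the set cover instance. The gadgets share only $r$.
5. For each element $z$ and each $\mathbf u\in U^t$, create a group. It consists of $r$ and all vertices $(\mathbf u,\mathbf s)$ in the gadgets of the sets that contain $z$.

### 3.1 Analysis of the Construction

**Lemma 3.2.** *If there is a cover with at most $\kappa$ sets, the constructed instance has a solution of cost at most $3\lambda t\kappa$.*

*Proof.* Let $f$ be an optimal bipartition of $H$. In the gadget of each set of the cover, take all vertices $(\mathbf u,\mathbf s)$ with $s_i=f(u_i)$ for every $i$. This meets every group.

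In one gadget the root edges cost $\lambda t$. In each direction, the lines that meet the chosen set have total weight 1. On each such line, exactly the $2\lambda$ edges arising from uncut edges of $H$ leave the chosen set. The total for the gadget is $3\lambda t$. □

For a set $S$ inside one gadget, let $S(\mathbf u)=\{\mathbf s:(\mathbf u,\mathbf s)\in S\}$. Let $\mathrm{cov}(S)$ be the probability that $S(\mathbf u)\ne\emptyset$ when the entries of $\mathbf u$ are drawn independently from $\pi$.

From now on, $\gamma\ge1$ is a parameter with $6\gamma\le2^{t/2}$. Call $f$ *efficient* for $\pi$ if

$$\pi(\mathrm{dom}(f))>0\qquad\text{and}\qquad\mathrm{bad}(f)\le12\gamma\lambda\,\pi(\mathrm{dom}(f)).$$

**Lemma 3.3.** *Suppose $\mathrm{cov}(S)>0$ and $\mathrm{cut}(S)\le3\gamma\lambda t\,\mathrm{cov}(S)$. Then an efficient partial bipartition can be found in time polynomial in the size of the gadget.*

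*Proof.* Each line $L$ defines a partial bipartition $f_L$. Put $f_L(u)=s$ when, on this line, $S$ contains $(u,s)$ but not $(u,1-s)$.

If $uv$ is bad for $f_L$, at least one of its two copies on $L$ leaves $S$. Writing $\omega_L$ for the weight of $L$, we get

$$\sum_L\omega_L\,\mathrm{bad}(f_L)\le\mathrm{cut}(S)\le3\gamma\lambda t\,\mathrm{cov}(S). \tag{3.1}$$

The root edges leaving $S$ cost $\lambda t\,\mathbb E|S(\mathbf u)|$, so $\mathbb E|S(\mathbf u)|\le3\gamma\,\mathrm{cov}(S)$. By Markov's inequality,

$$\Pr\bigl[1\le|S(\mathbf u)|\le6\gamma\bigr]\ge\mathrm{cov}(S)/2.$$

On this event, (1.1) shows that at least $t/2$ edges of the cube $\{0,1\}^t$ leave $S(\mathbf u)$.

A cube edge in direction $i$ leaves $S(\mathbf u)$ exactly when $u_i\in\mathrm{dom}(f_L)$ for the corresponding line $L$. The expected number of such edges is therefore

$$\sum_L\omega_L\,\pi(\mathrm{dom}(f_L))\ge\frac t4\,\mathrm{cov}(S). \tag{3.2}$$

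Comparing (3.1) and (3.2), some $f_L$ is efficient. We find it by trying every line. □

An approximation algorithm might do well by finding a small set cover instead of a good bipartition. To exploit that case too, we let the set cover instance encode a question about $H$.

**Lemma 3.4.** *Let $\mathcal A$ be an algorithm whose ratio on the instances constructed below is at most $\gamma\Gamma$. For any $\pi$, an efficient partial bipartition can be found with at most $h$ calls to $\mathcal A$.*

*Proof.* We try to build an optimal bipartition one vertex at a time. Let $\varphi$ be a formula of size polynomial in $h$ expressing the following statement: the values fixed so far, together with the value 0 for the next vertex, extend to a bipartition with at most $\lambda$ uncut edges. Pad $\varphi$ to length at least $(2h)^t$, apply Lemma 3.1, and run $\mathcal A$ on the constructed instance.

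Let $S$ be the set that $\mathcal A$ separates from $r$, and let $S_j$ be its part in gadget $j$. Then $\mathrm{cut}(S)=\sum_j\mathrm{cut}(S_j)$. For every $\mathbf u$, the indices $J(\mathbf u)=\{j:S_j(\mathbf u)\ne\emptyset\}$ form a set cover, because $S$ meets every group. There are three cases.

1. $\mathrm{cut}(S)>3\gamma\lambda t\,\Gamma\kappa$. By Lemma 3.2 and the guarantee of $\mathcal A$, there is no cover with at most $\kappa$ sets. Thus $\varphi$ is unsatisfiable, and we give the next vertex the value 1.
2. $|J(\mathbf u)|\le\Gamma\kappa$ for some $\mathbf u$. Then $\varphi$ is satisfiable, and we give the next vertex the value 0.
3. Neither holds. Then $\sum_j\mathrm{cov}(S_j)=\mathbb E|J(\mathbf u)|>\Gamma\kappa$, while $\sum_j\mathrm{cut}(S_j)\le3\gamma\lambda t\,\Gamma\kappa$. Some $S_j$ satisfies the hypothesis of Lemma 3.3, and we stop with an efficient partial bipartition.

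If case 3 never occurs, we finish with an optimal bipartition of $H$, which is itself efficient. □

### 3.2 From Partial to Complete Bipartitions

It remains to combine partial bipartitions without losing a logarithm. We use multiplicative weights [20], followed by a random-order rounding in the style of Kleinberg and Tardos [14]. Bansal *et al.* [3] use a similar combination for min-max partitioning.

**Lemma 3.5.** *A bipartition with at most $48\gamma\lambda$ uncut edges can be found with $O(h\log h)$ applications of Lemma 3.4.*

*Proof.* Let $p=\lceil\log_2h\rceil$. A vertex that has appeared in $j$ domains so far has weight $2^{-j}$ if $j<p$, and weight 0 otherwise. While some weight is positive, normalize the weights to a distribution $\pi$ and find an efficient $f$. Each round assigns a vertex of positive weight, so there are at most $hp$ rounds.

A round multiplies the total weight by at most $1-\pi(\mathrm{dom}(f))/2$. The total weight starts at $h\le2^p$ and is at least $2^{-p}$ before the last round. Hence the values $\pi(\mathrm{dom}(f))$ sum to at most $4p\ln2+1\le4p$. By efficiency,

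$$\sum_f\mathrm{bad}(f)\le48\gamma\lambda p. \tag{3.3}$$

Order these partial bipartitions uniformly at random. Give each vertex its value under the first one whose domain contains it. An edge can remain uncut only if it is bad for the first $f$ whose domain contains one of its ends.

At least $p$ domains contain one of its ends. So this event has probability at most $1/p$ times the number of $f$ for which the edge is bad. By (3.3), the expected number of such edges is at most $48\gamma\lambda$. The same probabilities can be computed after any prefix of the order is fixed, so conditional expectations give a deterministic choice. □

**Proof of Theorem 1.2.** In Lemma 3.4 we have $(2h)^t\le M\le h^{O(t)}$. The constructed instance has at most $1+M(2h)^t$ vertices and at most $Mh^t$ groups, so $N\le M^3$. Its costs have polynomial bit length. The ratio of the assumed algorithm is at most

$$C(3\ln M)^{1+\delta}=\Gamma\cdot\frac{3C}{c_0}(3\ln M)^\delta.$$

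If $\delta=0$, take $\gamma=3C/c_0$ and $t=2\lceil\log_2(6\gamma)\rceil$. Then $t$ is constant, and Lemma 3.5 gives a polynomial time $O(C)$-approximation.

If $\delta>0$, take $t=4\lceil\log_2\log_2h\rceil$. We may then take $\gamma=O((t\log h)^\delta)$, and $6\gamma\le\log_2^2h\le2^{t/2}$ for large $h$. Lemma 3.5 gives the stated ratio in time $h^{O(t)}$. □

Corollary 1.1 follows from part 1 and [8, Theorem 4.1].

## 4 Linear Relaxations

This section treats two linear descriptions of rooted cuts. The first is the relaxation used by the known algorithms, and the second generalizes lists of cuts.

### 4.1 The Spanning Tree Relaxation

The relaxation of [17, 9] minimizes $\sum_ec(e)d(e)$ over pseudometrics $d$ on $V$ with values in $[0,1]$. It requires every spanning tree on every group to have $d$-length at least 1. Its integrality gap is $O(\log n\log k)$ [9].

We place the usual random gap instance for set cover on a hypercube. The random groups force a solution to contain a logarithmic factor more vertices than the relaxation pays for. Isoperimetry then forces it to pay a second logarithm for each vertex.

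**Proof of Theorem 1.3.** Take the cube $\{0,1\}^D$ for large $D$, join every point to $r$, and give all edges cost 1. Put $\nu=2^D=n-1$ and $g=\lfloor2^{D/20}\rfloor$. Call a $g$-tuple of points *spread* if its entries are at pairwise Hamming distance at least $D/4$. Draw $2\nu^2$ independent uniform $g$-tuples and keep the spread ones. Each kept tuple, together with $r$, is a group.

*The fractional solution.* Let $d(x,y)$ be $4/(gD)$ times the Hamming distance between $x$ and $y$, and let $d(r,x)=2/g$. This is a metric with values in $[0,1]$. The $g+1$ vertices of a group are at pairwise distance at least $1/g$, so $d$ is feasible. Its cost is

$$\frac{\nu D}2\cdot\frac4{gD}+\frac{2\nu}g=\frac{4\nu}g.$$

*Integral solutions.* Put $\mu=(\ln\nu)/(2g)$, which is less than $1/2$. Fix a set $S$ with $|S|\le\mu\nu$. A random tuple avoids $S$ with probability at least $(1-\mu)^g\ge e^{-2\mu g}=1/\nu$.

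Conditioned on avoiding $S$, its entries are independent and uniform on at least half of the cube. By Hoeffding's inequality, two given entries are then at distance less than $D/4$ with probability at most $2e^{-D/8}$. Since $g^2e^{-D/8}\to0$, the tuple is spread with conditional probability at least $1/2$.

Thus $S$ meets all kept tuples with probability at most $(1-1/(2\nu))^{2\nu^2}\le e^{-\nu}$. There are at most $2^\nu$ choices of $S$. So we can fix the tuples in such a way that every feasible $S$ has $|S|>\mu\nu$.

Write $y=|S|/\nu$. By (1.1), $\mathrm{cut}(S)\ge\nu y\log_2(2/y)$. This function of $y$ is concave, so its minimum on $[\mu,1]$ is attained at an endpoint. For large $D$ that endpoint is $\mu$, and

$$\mathrm{cut}(S)\ge\nu\mu\log_2(2/\mu)=\Omega(\nu D^2/g).$$

The gap is $\Omega(D^2)=\Omega(\log^2n)$. □

### 4.2 Congestion Approximators

Regard the costs as capacities. For $b\in\mathbb R^V$ with zero sum, let $\mathrm{cong}(b)$ be the least congestion of a flow with net supplies $b$. Following Sherman [23], a matrix $R$ is a *congestion approximator* of quality $\beta$ if

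$$\|Rb\|_\infty\le\mathrm{cong}(b)\le\beta\|Rb\|_\infty\quad\text{for all such }b.$$

The rows of $R$ need not be cuts.

**Corollary 4.1.** *For every fixed integer $B\ge1$ there are infinitely many capacitated graphs in which every congestion approximator with at most $\exp((\ln n)^B)$ rows has quality $\Omega(\log n/\log\log n)$. The bound is witnessed by a demand with a single sink.*

*Proof.* Use the graph of Section 2 with $B+1$ in place of $B$. Let $y$ be a row of $R$ or the negative of a row, shifted so that $y(r)=0$. Saturate every edge in the direction of decreasing $y$. This flow has congestion at most 1, so its supply vector $b$ satisfies

$$\sum_{uv\in E}c(uv)\,|y(u)-y(v)|=y\cdot b\le1.$$

In particular, the level sets $F_\theta=\{v:y(v)>\theta\}$ satisfy $\int_0^\infty\mathrm{cut}(F_\theta)\,d\theta\le1$.

List these level sets for all $\theta\ge0$ and all choices of $y$. There are at most $2n$ per row, so we obtain a set $S$ as in (2.4). Now let $b$ send one unit from each point of $S$ to $r$. Then $\mathrm{cong}(b)\ge|S|/\mathrm{cut}(S)\ge1/9$. For every $y$, however,

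$$y\cdot b\le\int_0^\infty|F_\theta\cap S|\,d\theta\le\frac3\alpha.$$

Hence $\beta\ge\alpha/27$. □

## 5 Conclusion

A common root does not reduce hitting cuts to set cover. Lists of quasi-polynomially many cuts lose almost a full logarithm, and the spanning tree relaxation loses two. Given the hardness of Min-UnCut, no polynomial time algorithm achieves a single logarithm.

We have not determined the approximability of the problem. Our hardness factor is any constant times $\log N$, and our $\log^2n$ bound concerns only the relaxation. By Theorem 1.2, a polylogarithmic hardness factor for Min-UnCut under quasi-polynomial reductions would give a hardness exponent above 1. It also remains to decide whether the best quality of a polynomial list is $\log n$, $\log n/\log\log n$, or something in between.
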